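# Overparameterized Doubly Robust Classifiers Learn the Error of the Outcome Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Kennedy and Zubizarreta fit counterfactual classifiers by minimizing a doubly robust cross-entropy over a compact set, and suggest training large neural networks on the same loss. We study what such training learns. The answer is governed by the *overshoot*, the amount by which a pseudo-label leaves the unit interval. For Gaussian features we find the sharp ratio of features to observations beyond which the loss is unbounded below. For every sufficiently rich interpolating feature map, we show that the only possible deterministic limit of the trained classifier is the sign of the mean overshoot, wherever that mean is nonzero. This is the sign of the error in the outcome regression. The limit is attained by high-dimensional kernels and, in a stratified model, by two-layer networks from any initialization. With a known propensity score and a consistent outcome regression, such a network can converge to the worst possible classifier. With both nuisance functions known, it can converge to a coin toss. A shift of the pseudo-labels restores its double robustness.

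## 1 Introduction

A *counterfactual classifier* predicts the outcome that a subject would have under a specified treatment. Since this outcome is missing for subjects who were treated differently, the classification risk has to be estimated through a propensity score and an outcome regression. Kim, Kennedy and Zubizarreta [12] do so by inserting doubly robust pseudo-labels into the cross-entropy. For a fixed number of parameters in a compact set, the nuisance errors then affect the classifier only through their product.

In their discussion, the same authors propose minimizing this loss with an overparameterized neural network. There is reason for optimism, because models trained to convergence on the ordinary cross-entropy often classify well even after fitting noisy labels. The doubly robust loss differs in one respect: its labels can lie outside $[0,1]$. It may therefore have no lower bound.

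In this work we ask when the loss is unbounded below, and which classifier training then produces. The second question has a simple answer. Let $\mu$ be the outcome regression and $\hat\mu$ its estimate, and suppose that all covariates are used for prediction. The optimal classifier is $\mathbb 1\{\mu>1/2\}$. In standard models of benign overfitting, the trained classifier converges instead to
$$\mathbb 1\{\mu>\hat\mu\}.$$
An outcome model that is slightly overconfident thus reverses every prediction, even in a randomized trial.

### 1.1 Related Work

Our work connects orthogonal statistical learning with the theory of implicit bias.

Risk bounds for doubly robust losses are available for bounded classes, for localized estimators and for aggregation [7, 15, 16]. They do not describe an estimator that diverges. The difficulty of out-of-range pseudo-labels motivates the targeted learners of [23, 24], and the quantity that [24] shrinks is an empirical moment of our overshoot. Negative empirical risk is also a recognized cause of overfitting in positive-unlabeled learning [13]. These papers modify the loss to avoid the problem. To our knowledge, the classifier produced by the unmodified doubly robust loss has not been identified.

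With ordinary separable labels, gradient descent follows a maximum-margin direction [11, 22], and there is an analogue for homogeneous networks [18]. Positive importance weights are forgotten in this limit [4, 25]. For an unbounded convex objective, the iterates instead drift along a minimum-norm vector [10, 20]; see [17] for the linear loss. Our Proposition 3.1 is an instance of this known principle, and our concern is the statistical behavior of the drift. We use models from the benign overfitting literature [2, 8, 9]. The closest analysis is that of Shamir [21], who reduces the maximum-margin classifier to the minimizer of a squared hinge loss on a few features. Theorem 4.3 follows that strategy.

Existence thresholds for logistic regression go back to Cover [6] and Candès and Sur [5]. Koriyama and Bellec [14] extend them to general convex losses, provided that each observation's loss is bounded below. The doubly robust loss violates this condition. Like [5, 14], we use the kinematic formula of [1].

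### 1.2 Contribution

We first give a sharp existence threshold for logistic regression with labels outside $[0,1]$. We then prove a finite-sample inequality for arbitrary interpolating feature maps, with no spectral assumptions. It shows that the error of $\hat\mu$ enters the misclassification rate at first order, and it identifies the only possible limit. Finally, we show that kernels and two-layer networks attain this limit, and we give modified labels under which the same networks are doubly robust.

## 2 Problem and Setup

We observe $n$ i.i.d. copies of $(Y,A,X)$, with binary outcome $Y$, binary treatment $A$ and covariates $X$. The aim is to predict the counterfactual outcome $Y^1$ from $V\subseteq X$. A logit $f$ gives the classifier $\mathbb 1\{f(V)>0\}$.

**Identification.** As in [12], we assume consistency, no unmeasured confounding given $X$, and positivity. Let $\pi(X)=\mathbb P(A=1\mid X)$ and $\mu(X)=\mathbb E[Y\mid X,A=1]$. Their estimates $\hat\pi,\hat\mu$ come from an independent sample and are treated as fixed. The pseudo-label is
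$$\varphi=\hat\mu(X)+\frac{A}{\hat\pi(X)}\{Y-\hat\mu(X)\}.$$
If either estimate is correct, then $\nu(V):=\mathbb E[\varphi\mid V]$ equals $\mathbb P(Y^1=1\mid V)$. Throughout, for fixed $\epsilon,\tau>0$, we assume:

- **(A1)** $\hat\pi\in[\epsilon,1]$ and $\hat\mu\in[0,1]$.
- **(A2)** $\nu(V)\in[\tau,1-\tau]$.

Put $M=1/\epsilon$. By (A1), $|\varphi-p|\le M$ for all $p\in[0,1]$.

**Classification risk.** With the sigmoid score $\sigma$, the estimated risk of [12], multiplied by $n$, is
$$L=\sum_{i=1}^n\left\{\log\big(1+e^{f(V_i)}\big)-\varphi_if(V_i)\right\}.\tag{1}$$

**Overshoot.** Let $\operatorname{clip}$ denote projection onto $[0,1]$. Checking the possible values of $(A,Y)$ gives
$$\omega:=\varphi-\operatorname{clip}(\varphi)=A\Big(\frac1{\hat\pi}-1\Big)(Y-\hat\mu).$$
Its conditional mean is
$$\bar\omega(V)=\mathbb E\Big[\frac{\pi(1-\hat\pi)}{\hat\pi}(\mu-\hat\mu)\,\Big|\,V\Big].\tag{2}$$
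When $V=X$ and $\hat\pi<1$, the sign of $\bar\omega$ is the sign of $\mu-\hat\mu$.

**Notation.** We write $\mathbb P_n$ for the empirical measure and $\|g\|_q$ for the $L_q(\mathbb P)$ norm. Unmarked norms are Euclidean or Hilbert norms. Unless stated otherwise, probabilities average over the training sample and an independent test covariate $V$.

## 3 Estimation Algorithm

We consider the estimator of [12] with the constraints removed. For now the logit is $f(v)=\langle\beta,b(v)\rangle$, where $b$ takes values in a separable Hilbert space. This includes basis expansions and kernels, and (1) is then convex in $\beta$. Write $b_i=b(V_i)$.

> **Algorithm 1.** Compute $\varphi_1,\dots,\varphi_n$. Choose any $\beta_0$ and a step size $0<\eta\le1/\sum_i\|b_i\|^2$. Iterate $\beta_{t+1}=\beta_t-\eta\nabla L(\beta_t)$.

Every negative gradient lies in the compact convex set
$$\mathcal K=\Big\{\sum_ir_ib_i:\ r_i\in[\varphi_i-1,\varphi_i]\Big\}.$$
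Let $\beta_\infty$ be the point of least norm in $\mathcal K$. We call $f_\infty=\langle\beta_\infty,b(\cdot)\rangle$ the *drift*.

**Proposition 3.1 (Drift).** *The loss is bounded below if and only if $\beta_\infty=0$. With $T=\eta t$,*
$$\|\beta_t-T\beta_\infty\|^2\le\|\beta_0\|^2+2nT\log2 .$$
*If $\beta_\infty\ne0$ and $\hat\beta_R$ minimizes $L$ over $\{\|\beta\|\le R\}$, then $\hat\beta_R/R\to\beta_\infty/\|\beta_\infty\|$ as $R\to\infty$.*

Wherever it is nonzero, the drift therefore determines the predictions both of gradient descent and of the constrained estimator over a large ball. The waiting time is polynomial. From $\beta_0=0$, the prediction at $v$ has the sign of $f_\infty(v)$ as soon as $T>2n\|b(v)\|^2/f_\infty(v)^2$.

## 4 Asymptotic Analysis

We begin by determining when the drift is nonzero. All proofs are in the appendix.

- **(B1)** $b(V)=(U,\xi)\in\mathbb R^{k_0}\times\mathbb R^{k-k_0}$, where $\xi$ is standard Gaussian and independent of $(U,\varphi)$. The law of $(U,\varphi)$ is fixed, $\mathbb E[UU^\top]$ is finite and invertible, and $\mathbb P(\omega\neq0)>0$.

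Existence is unaffected by invertible linear changes of basis. Thus (B1) covers correlated Gaussian features with an intercept, when the nuisance functions and their estimates depend on a fixed number of linear indices.

Let $G\sim N(0,1)$ be independent of $(U,\varphi)$, and define
$$\kappa^*=\sup\left\{\frac{(\mathbb E[G\rho])^2}{\mathbb E[\rho^2]}:\ \rho=\rho(G,U,\varphi)\in[\varphi-1,\varphi],\ \ \mathbb E[\rho U]=0\right\}.$$

**Theorem 4.1 (Existence Threshold).** *Assume (B1) and $k/n\to\kappa$. If $\kappa<\kappa^*$, then $L$ attains its minimum with probability tending to one. If $\kappa>\kappa^*$, then $\inf L=-\infty$ with probability tending to one. Moreover, $\kappa^*\le1/(6\,\mathbb E[\omega^2])$.*

With the true nuisance functions, $\mathbb E[\omega^2]=\mathbb E[\mu(1-\mu)(1-\pi)^2/\pi]$. Poor overlap in one subgroup can therefore cause divergence when $k$ is a small fraction of $n$.

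We next turn to general feature maps, for which we need only the following condition.

- **(B2)** $\mathbb E\|b(V)\|^2<\infty$, and almost surely either $b(V)\notin\operatorname{span}\{b_1,\dots,b_n\}$ or $f_\infty(V)\ne0$.

This holds for every bounded, strictly positive definite kernel when $V$ has no atoms. We measure the difficulty of representing a set $\mathcal D$ by
$$\operatorname{cost}_n(\mathcal D)=\inf_\theta\Big\{\|\mathbb 1_{\mathcal D}-\langle\theta,b\rangle\|_1+\|\theta\|\sqrt{\mathbb E\|b(V)\|^2/n}\Big\}.$$
For a fixed kernel whose functions are dense in $L_1$, every cost tends to zero.

**Theorem 4.2 (Failure of Double Robustness).** *Under (B2), for every $n$ and every measurable $\mathcal D$,*
$$\mathbb P\{V\in\mathcal D,\ \pm f_\infty(V)>0\}\ \ge\ \pm\,\mathbb E[\bar\omega(V)\mathbb 1_{\mathcal D}(V)]-M\operatorname{cost}_n(\mathcal D),$$
*where the same sign is taken on both sides.*

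For example, let $\hat\pi=\pi\equiv1/2$, $\mu\equiv1/4$ and $\hat\mu\equiv1/4-\delta$. The product of the nuisance errors is zero. Yet for any fixed kernel that satisfies (B2) and represents constants, the excess misclassification rate is at least $\delta/4-O(n^{-1/2})$.

**Corollary 4.1 (The Only Possible Limit).** *Fix the law of $(V,\varphi)$, and let the feature map vary with $n$ subject to (B2). Suppose that $\mathbb 1\{f_\infty(V)>0\}\to g(V)$ in probability for a deterministic classifier $g$. If the sets $\{g=0,\bar\omega>0\}$ and $\{g=1,\bar\omega<0\}$ have vanishing cost, then $g=\mathbb 1\{\bar\omega>0\}$ almost surely on $\{\bar\omega\ne0\}$.*

The next theorem shows that this limit is attained under conditions typical of benign overfitting. Here the distribution and the features may both depend on $n$.

- **(B3)** $b=(b^{(0)},b^{(1)})$. The Gram matrix of $b^{(1)}$ at $2n$ independent covariates is $I+o_{\mathbb P}(1)$ in operator norm. The block $b^{(0)}$ is square integrable and has dimension $k_0$. All functions $g_\theta=\theta^\top b^{(0)}$ satisfy $\|g_\theta\|_2\le\Gamma\|g_\theta\|_1$, where $\Gamma^2k_0=o(n)$.

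Let $u^*(v)$ be the solution closest to zero of
$$\mathbb E[\operatorname{clip}(\varphi+u)\mid V=v]=\nu(v).\tag{3}$$
A solution exists in $[-M,M]$ by continuity. Define the approximation error
$$\operatorname{app}_n=\inf_\theta\big\{\|g_\theta-u^*\|_2^2+\|\theta\|^2/n\big\}.$$

**Theorem 4.3 (Limit for Kernels).** *Under (B3),*
$$\mathbb E\big[\bar\omega(V)^2\,\mathbb 1\{\bar\omega(V)f_\infty(V)\le0\}\big]\le\operatorname{app}_n+o(1).$$
*Suppose in addition that $V=X$, $\hat\pi=\pi\le1-\epsilon$ and $\|\hat\mu-\mu\|_\infty\le\epsilon\tau/2$. Then $u^*=\mu-\hat\mu$, and if $\operatorname{app}_n\to0$,*
$$f_\infty(V)=\mu(V)-\hat\mu(V)+o_{\mathbb P}(1).$$

In the second case, the logit grows at a speed equal to the error of the outcome model.

As an example, let $V$ be uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$, and take a kernel $h(\langle v,v'\rangle/d)$ with positive, summable Taylor coefficients. Let $n\asymp d^\gamma$ for a noninteger $\gamma>0$, and split the spherical harmonics at degree $\ell=\lfloor\gamma\rfloor$. Three facts are known ([9]; see also [19, Section 1]):

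- The Gram matrix of the high-degree part is a positive multiple of $I$, up to $o_{\mathbb P}(1)$.
- The $O(d^\ell)$ low-degree eigenvalues are of order at least $d^{-\ell}$.
- Polynomials of degree $\ell$ are hypercontractive, so $\Gamma=O(1)$.

After rescaling, (B3) therefore holds. Up to $o(1)$, $\operatorname{app}_n$ is the squared distance from $u^*$ to the polynomials of degree at most $\ell$.

We now turn to networks that learn their features.

- **(B4)** $V=(S,\xi)$, where $S\in\{1,\dots,N\}$ is a stratum and $\xi\sim N(0,I_d/d)$ is independent of $S$. The input is $x=(e_S,\xi)$, with $e_s$ the $s$-th unit vector.

Take an even width $m$, the leaky ReLU $\phi(u)=\max(u,\alpha u)$ with fixed $0<\alpha\le1$, and
$$f_W(x)=\sum_{j=1}^ma_j\phi(\langle w_j,x\rangle).$$
As in [8], only the hidden layer $W=(w_j)$ is trained. Half of the $a_j$ equal $m^{-1/2}$ and half equal $-m^{-1/2}$. A *gradient flow* for (1) is a locally absolutely continuous path that satisfies, for almost every $t$,
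$$\dot w_j=a_j\sum_i\{\varphi_i-\sigma(f_W(x_i))\}\,g_{ij}\,x_i,\qquad g_{ij}\in\partial\phi(\langle w_j,x_i\rangle).\tag{4}$$
Define
$$\Omega_s=\sum_{i:S_i=s}\omega_i,\qquad \Delta=\big\|(\xi_i^\top\xi_l)_{i,l\le n}-I\big\|_{\rm op}.$$

**Theorem 4.4 (Limit for Networks).** *Assume (B4), and fix a sample with $|\Omega_s|>16M(1+n\Delta)/\alpha^2$. For every even width and every gradient flow, from any initialization,*
$$\limsup_{t\to\infty}\ \mathbb P_\xi\big\{\Omega_s\,f_{W(t)}(e_s,\xi)\le0\big\}\le\frac{5M}{\alpha^2}\cdot\frac{n^{3/2}}{\sqrt d\,|\Omega_s|}.$$

The proof uses only the bound $|\varphi_i-p|\le M$ on the labels, so it also covers cross-fitted nuisance estimates. It suggests a repair as well. Since the network learns the overshoot, we can make the overshoot equal to $\varphi-1/2$ by training on
$$\varphi^\dagger=\varphi-\tfrac12+\mathbb 1\{\varphi>\tfrac12\}.\tag{5}$$

**Corollary 4.2 (Misclassification Rate).** *Assume (B4) with $V=X$ and a fixed law of $S$ with full support. Let $\pi,\mu\in(0,1)$ be fixed functions of $S$, with $\mu\ne1/2$, and let $R^*$ be the Bayes error. Take $t\to\infty$ and then $n\to\infty$.*

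1. *Let $\hat\pi=\pi$, and let $\hat\mu$ be a function of $S$ with $|\hat\mu(s)-\mu(s)|\gg n^{-1/2}+\sqrt{n/d}$ for all $s$. With probability tending to one, the network predicts $\mathbb 1\{\mu(S)>\hat\mu(S)\}$. If $\hat\mu-\mu$ has the sign of $\mu-1/2$, its error tends to $1-R^*$.*
2. *Let $\hat\pi=\pi$, $\hat\mu=\mu$ and $d\gg n^2$. The labels assigned to the strata converge in distribution to independent fair coins, and the expected error tends to $1/2$.*
3. *Let either $\hat\pi=\pi$ or $\hat\mu=\mu$, and let $d\gg n$. If the network is trained on the labels (5), its error tends to $R^*$.*

The nuisance conditions of [12] hold in parts 1 and 2. There is no conflict with the theorems of that paper, which fix the dimension and a compact parameter set.

## 5 Examples

**Poor overlap.** Let $\mu\equiv1/2$, let the nuisance functions be known, and use an intercept together with independent Gaussian features. Suppose that $\pi=0.01$ for a tenth of the population and $\pi=1/2$ for the rest. Then $\mathbb E[\omega^2]>2.56$, so $\kappa^*<0.07$. Logistic regression on the treated subjects alone exists up to $k/n=\mathbb P(A=1)/2>0.22$ [6].

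**A randomized trial.** Let $\hat\pi=\pi\equiv1/2$, and let $\mu$ and $\hat\mu$ be constant. Give each subject an intercept and a private unit feature orthogonal to all others. By Lemma A.1, the drift $u$ at a new subject solves
$$u=\sum_i\{\varphi_i-\operatorname{clip}(\varphi_i+u)\}.$$
The right side is nonincreasing in $u$ and equals $\sum_i\omega_i$ at zero. Hence the classifier predicts 1 exactly when the event rate among the treated exceeds $\hat\mu$. In comparison, the maximum-margin classifier fitted to the $n_1$ treated subjects has test logit $\sum_{A_i=1}(2Y_i-1)/(n_1+1)$. For $\mu=0.2$, the limiting expected errors are as follows.

| Training labels | $\hat\mu=0.19$ | $\hat\mu=0.20$ | $\hat\mu=0.21$ |
|---|---|---|---|
| $Y$, treated subjects only | 0.2 | 0.2 | 0.2 |
| Doubly robust, $\varphi$ | 0.8 | 0.5 | 0.2 |
| Shifted, $\varphi^\dagger$ | 0.2 | 0.2 | 0.2 |

## 6 Discussion

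Double robustness is a property of the mean of the pseudo-label. A model that can fit each subject separately absorbs the part of the label that lies in $[0,1]$, and only the overshoot continues to drive training. By (2), the mean overshoot reflects the error of $\hat\mu$. Improving $\hat\mu$ removes this signal and leaves noise. The compactness assumption in [12] thus has a statistical role.

Our results have several limitations. They concern training to convergence, so early stopping and explicit regularization need a separate analysis. Theorem 4.4 uses a stratified model and a fixed output layer, and the coin-toss limit is proved only in that setting. We have not treated deeper networks. Finally, the labels (5) recover the Bayes classifier but do not give calibrated probabilities.

# APPENDIX

## A Additional Technical Results

**Definition A.1 (Compatibility).** Given a label $\varphi$, a residual $r\in[\varphi-1,\varphi]$ is *compatible* with a logit $u$ if $r=\varphi-1$ whenever $u>0$, and $r=\varphi$ whenever $u<0$.

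The map $(\varphi,u,r,\omega)\mapsto(1-\varphi,-u,-r,-\omega)$ preserves compatibility and the loss (1). We call this *label symmetry*.

**Lemma A.1.**

1. *$r$ is compatible with $u$ if and only if $\varphi-r=\operatorname{clip}(\varphi-r+u)$.*
2. *If $r$ is compatible with $u$ and $r<\omega$, then $r<\omega\le0$ and $u\ge0$.*
3. *If $\beta_\infty=\sum_ir_ib_i$ with $r_i\in[\varphi_i-1,\varphi_i]$, then each $r_i$ is compatible with $f_\infty(V_i)$.*

*Proof.* Part 1 follows by considering the sign of $u$. For part 2, note that $\omega$ is the point of $[\varphi-1,\varphi]$ closest to zero. If $r<\omega$, then $\omega$ is not the left endpoint, so $\omega\le0$. Also $r<\varphi$, so $u\ge0$. Part 3 is the first-order condition for minimizing $\frac12\|\sum_ir_ib_i\|^2$ over the box, since the derivative in $r_i$ is $f_\infty(V_i)$. ∎

For a closed convex cone $\mathcal C\subset\mathbb R^n$, let $\Pi_{\mathcal C}$ be the projection onto it. Its statistical dimension is $\operatorname{sd}(\mathcal C)=\mathbb E\|\Pi_{\mathcal C}\mathbf G\|^2$, where $\mathbf G\sim N(0,I_n)$.

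**Lemma A.2 ([1, Theorem I]).** *Let $\mathcal N$ be a uniformly random subspace of dimension $l$, let $\delta\in(0,1)$, and put $c_\delta=\sqrt{8\log(4/\delta)}$. The probability that $\mathcal C\cap\mathcal N\neq\{0\}$ is at most $\delta$ if $\operatorname{sd}(\mathcal C)+l\le n-c_\delta\sqrt n$. It is at least $1-\delta$ if $\operatorname{sd}(\mathcal C)+l\ge n+c_\delta\sqrt n$.*

The next lemma plays the role that the margin optimality conditions of [18] play for ordinary labels.

**Lemma A.3.** *For any gradient flow, $W(t)/t$ is bounded on $t\ge1$. Each of its limit points $\bar W$ as $t\to\infty$ satisfies*
$$\bar w_j=a_j\sum_ir_ig_{ij}x_i,$$
*where $g_{ij}\in\partial\phi(\langle\bar w_j,x_i\rangle)$ and $r_i$ is compatible with $f_{\bar W}(x_i)$.*

*Proof.* The right side of (4) is bounded, so $\|W\|$ and $|L|$ are $O(t)$. An absolutely continuous function has zero derivative almost everywhere on its zero set. The chain rule therefore holds for any choice of the $g_{ij}$, and $\dot L=-\|\dot W\|^2$ almost everywhere.

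With $u_i=f_W(x_i)$, homogeneity gives
$$\langle W,\dot W\rangle=\sum_i\{\varphi_i-\sigma(u_i)\}u_i=-L+H,$$
where $H=\sum_i\{\log(1+e^{u_i})-\sigma(u_i)u_i\}\ge0$. Consequently,
$$\frac{d}{dt}\Big(\frac Lt+\frac{\|W\|^2}{2t^2}\Big)=-\frac1t\Big\|\dot W-\frac Wt\Big\|^2-\frac H{t^2}.$$
The function being differentiated is bounded, so $\int_1^\infty\|\dot W-W/t\|^2\,dt/t<\infty$.

Suppose that $W(t_l)/t_l\to\bar W$. The derivative of $W/t$ is $(\dot W-W/t)/t$, so Cauchy–Schwarz shows that $W/t\to\bar W$ uniformly on $[t_l,2t_l]$. These intervals contain times at which (4) holds and along which $\dot W-W/t\to0$. Pass to a subsequence of these times along which all $g_{ij}$ and $\varphi_i-\sigma(u_i)$ converge. The limits have the stated properties, because $\partial\phi$ has a closed graph and $u_i/t\to f_{\bar W}(x_i)$. ∎

## B Proofs

### B.1 Proof of Proposition 3.1

Write $\beta_\infty=\sum_ir_ib_i$ and $p_i=\varphi_i-r_i\in[0,1]$. Then
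$$\Phi(\beta):=L(\beta)+\langle\beta_\infty,\beta\rangle=\sum_i\big\{\log(1+e^{\langle\beta,b_i\rangle})-p_i\langle\beta,b_i\rangle\big\}\ge0 .$$
By Lemma A.1(3), $p_if_\infty(V_i)=\max\{f_\infty(V_i),0\}$. Hence $\Phi(T\beta_\infty)\le n\log2$ for all $T\ge0$. These two bounds prove the first claim. They also give
$$-\langle\beta_\infty,\hat\beta_R\rangle\le L(\hat\beta_R)\le-R\|\beta_\infty\|+n\log2,$$
which proves the last.

Let $D_t=\beta_t-\eta t\beta_\infty$, so that $D_{t+1}=D_t-\eta\nabla\Phi(\beta_t)$. Convexity gives $\langle\nabla\Phi(\beta_t),D_t\rangle\ge\Phi(\beta_t)-n\log2$. Since $\Phi$ is nonnegative and $(1/\eta)$-smooth, $\|\nabla\Phi\|^2\le2\Phi/\eta$. Therefore $\|D_{t+1}\|^2\le\|D_t\|^2+2\eta n\log2$, and summing completes the proof. ∎

### B.2 Proof of Theorem 4.1

For $\gamma\ge0$, let $\mathcal C_\gamma$ be the cone generated by the polytope
$$\mathcal P_\gamma=\Big\{r:\ \varphi_i-r_i\in[\gamma,1-\gamma]\text{ for all }i,\ \ \sum_ir_iU_i=0\Big\},$$
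with $\mathcal C_\gamma=\{0\}$ if the polytope is empty. The subspace $\mathcal N=\{r:\sum_ir_i\xi_i=0\}$ is uniformly distributed, is independent of these cones, and has dimension $\max(n-k+k_0,0)$.

The variables $\|\Pi_{\mathcal C_\gamma}\mathbf G\|^2/n$ are uniformly integrable, being at most $\|\mathbf G\|^2/n$. Upper and lower bounds on them in probability therefore carry over to $\operatorname{sd}(\mathcal C_\gamma)/n$.

*The case $\kappa<\kappa^*$.* Choose a feasible $\rho$ whose ratio exceeds $\kappa$. Replacing $G$ by $-G$ if necessary, assume $\mathbb E[G\rho]>0$. For small $\lambda>0$, the function
$$\rho_\lambda=(1-\lambda)\rho+\lambda\{\varphi-\mathbb E[\varphi\mid U]\}$$
is feasible and has ratio $\kappa'>\kappa$. By (A2), $\varphi-\rho_\lambda\in[\lambda\tau,1-\lambda\tau]$. With $\tilde U=U/(1+\|U\|)$, put
$$r_i=\rho_\lambda(G_i,U_i,\varphi_i)-\tilde U_i^\top\big(\mathbb P_n[U\tilde U^\top]\big)^{-1}\mathbb P_n[\rho_\lambda U].$$
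Then $\sum_ir_iU_i=0$, and the correction is $o_{\mathbb P}(1)$ uniformly in $i$. With $\gamma=\lambda\tau/2$, we thus have $r\in\mathcal P_\gamma$ with probability tending to one. Hence
$$\frac{\|\Pi_{\mathcal C_\gamma}\mathbf G\|^2}{n}\ge\frac{\max(\langle\mathbf G,r\rangle,0)^2}{n\|r\|^2}=\kappa'+o_{\mathbb P}(1).$$
By Lemma A.2, with probability tending to one some $r'\in\mathcal P_\gamma$ satisfies $\sum_ir_i'b_i=0$. The loss is then unchanged when each $\varphi_i$ is replaced by $\varphi_i-r_i'\in(0,1)$. With these labels it is coercive in the vector of logits, so it attains its minimum.

*The case $\kappa>\kappa^*$.* We have
$$\|\Pi_{\mathcal C_0}\mathbf G\|^2=\max_{y\in\mathcal C_0}\{2\langle\mathbf G,y\rangle-\|y\|^2\}.$$
A nonzero maximizer has the form $tr$ with $r\in\mathcal P_0$, and its norm is at most $\|\mathbf G\|$. Since $|r_i|\ge|\omega_i|$, with probability tending to one $t\le t_0:=2/\sqrt{\mathbb E[\omega^2]}$.

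For fixed $t\ge0$ and $\theta\in\mathbb R^{k_0}$,
$$\max_{r\in\mathcal P_0}\frac1n\sum_i(2tG_ir_i-t^2r_i^2)\le\frac1n\sum_i\max_{\rho\in[\varphi_i-1,\varphi_i]}\{2tG_i\rho-t^2\rho^2+\rho\,\theta^\top U_i\}.\tag{6}$$
The right side converges in probability to
$$\max_\rho\ \mathbb E[2tG\rho-t^2\rho^2+\rho\,\theta^\top U],$$
where the maximum is over functions with values in $[\varphi-1,\varphi]$. This set is convex and weakly compact in $L_2$. The objective is concave and weakly upper semicontinuous in $\rho$, and affine in $\theta$. By Sion's minimax theorem, the infimum of the limit over $\theta$ equals
$$\max_{\rho:\ \mathbb E[\rho U]=0}\{2t\,\mathbb E[G\rho]-t^2\,\mathbb E[\rho^2]\}\le\kappa^*.$$

When $\mathcal P_0$ is nonempty, the left side of (6) is Lipschitz on $[0,t_0]$ with constant $O_{\mathbb P}(1)$. A finite net in $t$ therefore gives $\|\Pi_{\mathcal C_0}\mathbf G\|^2/n\le\kappa^*+o_{\mathbb P}(1)$. By Lemma A.2, or trivially if $\mathcal N=\{0\}$, we have $\mathcal C_0\cap\mathcal N=\{0\}$ with probability tending to one. Moreover $0\notin\mathcal P_0$ as soon as some $\omega_i\ne0$. Thus $0\notin\mathcal K$, and Proposition 3.1 gives $\inf L=-\infty$.

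*The bound on $\kappa^*$.* Any feasible $\rho$ has $\mathbb E[\rho^2]\ge\mathbb E[\omega^2]$. Since $\varphi-\rho\in[0,1]$,
$$|\mathbb E[G\rho]|=|\mathbb E[G(\varphi-\rho)]|\le\mathbb E[\max(G,0)]<1/\sqrt6 .\qquad∎$$

### B.3 Proofs of Theorem 4.2 and Corollary 4.1

We compare the solutions with and without one extra observation, as in stability arguments [3]. Add an independent observation $n+1$, and let $\beta^+=\sum_{i\le n+1}r_ib_i$ be the minimum-norm point for the enlarged sample. If the admissible coefficients are not unique, take those of least Euclidean norm. The triples $(V_i,\varphi_i,r_i)$ are then exchangeable.

Put $z=\sum_{i\le n}r_ib_i\in\mathcal K$. Comparing $\beta^+$ with the feasible point $\beta_\infty+r_{n+1}b_{n+1}$ gives $\langle\beta^+,\beta_\infty-z\rangle\ge0$. Comparing $\beta_\infty$ with $z$ gives $\langle\beta_\infty,z-\beta_\infty\rangle\ge0$. Adding these,
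$$\|\beta^+-\beta_\infty\|^2\le r_{n+1}\{\langle\beta^+,b_{n+1}\rangle-f_\infty(V_{n+1})\}.\tag{7}$$

Suppose that $f_\infty(V_{n+1})\le0$ and $r_{n+1}<\omega_{n+1}$. By Lemma A.1, $r_{n+1}<0$ and $\langle\beta^+,b_{n+1}\rangle\ge0$, so (7) forces $\beta^+=\beta_\infty$. It follows that $f_\infty(V_{n+1})=0$ and that $b_{n+1}=(\beta_\infty-z)/r_{n+1}$ lies in the span of $b_1,\dots,b_n$. By (B2), this has probability zero. Since $r_{n+1}$ and $\omega_{n+1}$ lie in a common interval of length one, we conclude that almost surely
$$\mathbb 1\{f_\infty(V_{n+1})>0\}\ge\omega_{n+1}-r_{n+1}.\tag{8}$$

By (A2), the coefficients $\varphi_i-\nu(V_i)$ are admissible. They have conditional mean zero, so
$$\mathbb E\|\beta^+\|^2\le\mathbb E\Big\|\sum_{i\le n+1}\{\varphi_i-\nu(V_i)\}b_i\Big\|^2\le(n+1)M^2\,\mathbb E\|b(V)\|^2 .$$
For every $\theta$, exchangeability gives
$$\mathbb E[r_{n+1}\langle\theta,b_{n+1}\rangle]=\frac{\mathbb E\langle\theta,\beta^+\rangle}{n+1}\le M\|\theta\|\sqrt{\mathbb E\|b(V)\|^2/n}.$$
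As $|r_{n+1}|\le M$, we obtain $\mathbb E[r_{n+1}\mathbb 1_{\mathcal D}(V_{n+1})]\le M\operatorname{cost}_n(\mathcal D)$. Multiplying (8) by $\mathbb 1_{\mathcal D}(V_{n+1})$ and taking expectations proves the theorem with the upper sign. Label symmetry gives the lower sign.

For the corollary, apply the upper sign to $\mathcal D=\{g=0,\bar\omega>0\}$. The left side tends to zero, so $\mathbb E[\bar\omega\mathbb 1_{\mathcal D}]\le0$ and $\mathcal D$ is null. The lower sign treats the other set in the same way. ∎

### B.4 Proof of Theorem 4.3

*Reduction to a Lipschitz loss.* Write $\beta_\infty=(\hat\theta,\beta^{(1)})=\sum_ir_ib_i$, where $\|r\|\le M\sqrt n$. Let $\Delta_1=o_{\mathbb P}(1)$ be the operator norm error in (B3). Then
$$f_\infty(V_i)=g_{\hat\theta}(V_i)+r_i+\delta_i,\qquad \frac1n\sum_i|\delta_i|\le M\Delta_1.$$
The off-diagonal block of the $2n\times2n$ Gram matrix gives
$$\frac1n\sum_{i=n+1}^{2n}\langle\beta^{(1)},b^{(1)}(V_i)\rangle^2\le M^2\Delta_1^2.$$
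By exchangeability of these test points,
$$f_\infty(V)=g_{\hat\theta}(V)+o_{\mathbb P}(1).\tag{9}$$

By Lemma A.1, $r_i=\varphi_i-\operatorname{clip}(\varphi_i+g_{\hat\theta}(V_i)+\delta_i)$. Define the convex, $M$-Lipschitz loss
$$\psi(u;\varphi)=\int_0^u\{\operatorname{clip}(\varphi+y)-\varphi\}\,dy .$$
With the $\delta_i$ held fixed, the identity $\hat\theta=\sum_ir_ib^{(0)}(V_i)$ says that $\hat\theta$ minimizes
$$\hat J(\theta)=\frac{\|\theta\|^2}{2n}+\frac1n\sum_i\psi(g_\theta(V_i)+\delta_i;\varphi_i).$$

*Passage to the population.* Let $\psi_v(u)=\mathbb E[\psi(u;\varphi)\mid V=v]$ and
$$J(\theta)=\frac{\|\theta\|^2}{2n}+\mathbb E[\psi_V(g_\theta(V))].$$
The derivative $\psi_v'$ is nondecreasing, 1-Lipschitz and bounded by one in absolute value. It vanishes at $u^*(v)$ and equals $-\bar\omega(v)$ at zero. It is at least $\tau$ on $[M,\infty)$ and at most $-\tau$ on $(-\infty,-M]$. Hence $\psi_v(u)\ge\tau|u|-2M$. With $R_0=(2M+1)/\tau$, it follows that $J(\theta)\ge1$ whenever $\|g_\theta\|_1\ge R_0$, while $J(0)=0$.

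Symmetrization and contraction give
$$\mathbb E\sup_{\|g_\theta\|_1\le R_0}\big|(\mathbb P_n-\mathbb P)\psi(g_\theta;\varphi)\big|\le4MR_0\Gamma\sqrt{k_0/n}\to0 .$$
Thus $\sup|\hat J-J|=o_{\mathbb P}(1)$ on this set. When the supremum is below $1/2$, convexity along the segment from $0$ to $\hat\theta$ places $\hat\theta$ inside the set. Therefore $J(\hat\theta)\le\inf J+o_{\mathbb P}(1)$.

Let $\mathcal E_v(u)=\psi_v(u)-\psi_v(u^*(v))$. This function is nonnegative, 1-Lipschitz and at most $(u-u^*(v))^2/2$. Combining the last bound on $J(\hat\theta)$ with (9) and bounded convergence,
$$\mathbb E\big[\min\{\mathcal E_V(f_\infty(V)),1\}\big]\le\tfrac12\operatorname{app}_n+o(1).\tag{10}$$

*Conclusion.* If $u\,\bar\omega(v)\le0$, convexity gives $\psi_v(u)\ge-u\,\bar\omega(v)\ge0$. Smoothness gives
$$\psi_v(u^*(v))\le\psi_v(\bar\omega(v))\le-\bar\omega(v)^2/2.$$
Hence $\mathcal E_v(u)\ge\bar\omega(v)^2/2$. Since $|\bar\omega|=|\psi_v'(0)|\le1$, the first claim follows from (10).

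Under the additional assumptions, every treated subject has $|\omega|\ge\epsilon\tau/2\ge|\mu-\hat\mu|$. At $u=\mu-\hat\mu$, the clipped value in (3) is therefore $Y$ for treated subjects and $\mu$ for untreated subjects. This $u$ solves (3). Within distance $\tau$ of it, the untreated subjects contribute a slope $1-\pi\ge\epsilon$ to $\psi_v'$. The solution is thus unique, and
$$\mathcal E_v(u)\ge\frac\epsilon2\min\{|u-u^*(v)|,\tau\}^2.$$
The second claim follows from (10). ∎

### B.5 Proof of Theorem 4.4

By label symmetry, together with $a_j\mapsto-a_j$, we may assume that $\Omega:=\Omega_s>0$. Since $\Omega\le nM$, the hypothesis implies
$$n>16,\qquad\Delta<\tfrac1{16},\qquad\max\{M,\ Mn\Delta\}<\alpha^2\Omega/16 .$$

Take a limit point $\bar W$, with $r_i$ and $g_{ij}$ as in Lemma A.3. Put
$$I=\{i:S_i=s\},\qquad c_{ij}=r_ig_{ij},\qquad y_j=\sum_{i\in I}c_{ij}.$$
Each vector $(c_{ij})_{i\le n}$ has norm at most $M\sqrt n$. For $i\in I$ we therefore have
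$$\langle\bar w_j,x_i\rangle=a_j(y_j+c_{ij}+\delta_{ij}),\qquad\sum_{i\in I}|\delta_{ij}|\le Mn\Delta<\alpha^2\Omega/16 .$$
Let $\phi_j(y)=\phi(a_jy)/a_j$, which is increasing with slopes in $[\alpha,1]$. Then
$$F:=f_{\bar W}(e_s,0)=\frac1m\sum_j\phi_j(y_j),\qquad f_{\bar W}(x_i)=\frac1m\sum_j\phi_j(y_j+c_{ij}+\delta_{ij}).$$
We claim that $F>\zeta:=\alpha^2\Omega/(4n)$. Suppose instead that $F\le\zeta$.

*The residuals have a large sum.* Let $\delta_i=m^{-1}\sum_j|\delta_{ij}|$. If $i\in I$ and $r_i<\omega_i$, Lemma A.1(2) gives $r_i<\omega_i\le0$ and $f_{\bar W}(x_i)\ge0$. Since $c_{ij}\le\alpha r_i$,
$$0\le f_{\bar W}(x_i)\le F+\alpha^2r_i+\delta_i .$$
Hence every $i\in I$ satisfies $r_i\ge\omega_i-(\zeta+\delta_i)/\alpha^2$. Summing,
$$\sum_{i\in I}r_i\ge\Omega-\Omega/4-\Omega/16\ge\Omega/2 .$$

*Neurons with $a_j>0$.* Fix $g\in\partial\phi(y_j)$. If $|c_{ij}|>|\delta_{ij}|$, then $c_{ij}+\delta_{ij}$ has the sign of $r_i$, and monotonicity of $\partial\phi$ gives $r_i(g_{ij}-g)\ge0$. Otherwise $|r_i|\le|\delta_{ij}|/\alpha$. In both cases $c_{ij}\ge gr_i-|\delta_{ij}|/\alpha$. Thus
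$$y_j\ge\alpha\Omega/2-\alpha\Omega/16\ge\alpha\Omega/4,$$
and $\phi_j(y_j)=y_j\ge\alpha\Omega/4$.

*Neurons with $a_j<0$.* Suppose that $y_j<-2M$. If $|\delta_{ij}|\le M$, then $\langle\bar w_j,x_i\rangle>0$ and $c_{ij}=r_i$. Otherwise $|c_{ij}-r_i|\le M<|\delta_{ij}|$. Summing gives $y_j\ge\Omega/2-\Omega/16>0$, a contradiction. Hence $y_j\ge-2M$, and $\phi_j(y_j)\ge-2M$.

Averaging over the neurons,
$$F\ge\alpha\Omega/8-M>\alpha\Omega/16>\zeta.$$
This contradicts $F\le\zeta$ and proves the claim.

*A test point.* For an independent $\xi\sim N(0,I_d/d)$,
$$\mathbb E_\xi|f_{\bar W}(e_s,\xi)-F|\le\frac1m\sum_j\mathbb E_\xi\Big|\sum_{i\le n}c_{ij}\,\xi_i^\top\xi\Big|\le M\sqrt{n(1+\Delta)/d}.$$
By Markov's inequality, $\mathbb P_\xi\{f_{\bar W}(e_s,\xi)\le0\}$ is at most this quantity divided by $\zeta$, which is within the stated bound.

Finally, choose times that attain the limit superior and along which $W(t)/t$ converges to some $\bar W$. Along them, $f_{W(t)}/t\to f_{\bar W}$ pointwise. The reverse Fatou lemma completes the proof. ∎

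### B.6 Proof of Corollary 4.2

In all three cases $d\gg n$, and the standard bound for Gaussian matrices gives $\Delta=O_{\mathbb P}(\sqrt{n/d})$. By Theorem 4.4, the prediction in stratum $s$ is $\mathbb 1\{\Omega_s>0\}$ with probability tending to one, provided that
$$\frac{|\Omega_s|}{1+n^{3/2}/\sqrt d}\to\infty\quad\text{in probability.}\tag{11}$$

In part 1, equation (2) gives
$$\Omega_s=n\,\mathbb P(S=s)\{1-\pi(s)\}\{\mu(s)-\hat\mu(s)\}+O_{\mathbb P}(\sqrt n).$$
The first term dominates, and (11) holds. Under the sign condition, the prediction is the opposite of the Bayes label in every stratum.

In part 2, the variables $\omega\mathbb 1\{S=s\}$ are centered, uncorrelated and nondegenerate. Thus $(\Omega_s/\sqrt n)_s$ converges to a vector of independent centered Gaussians with positive variances. Condition (11) holds because $d\gg n^2$, and the limiting signs are independent fair coins.

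In part 3, the labels (5) have overshoot $\varphi-1/2$ and satisfy the label bound with $M+1$ in place of $M$. Since one nuisance estimate is correct, their total overshoot in stratum $s$ is
$$n\,\mathbb P(S=s)\{\mu(s)-\tfrac12\}+O_{\mathbb P}(\sqrt n).$$
Hence (11) holds, and the prediction is the Bayes label. ∎
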